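# Welfare Limits of Statistical Parity in Personalized Pricing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Statistical parity requires a seller to offer every protected group the same distribution of prices. Its welfare effect depends on how the groups are related to willingness to pay. We ask which effects are possible when the demand curve is fixed and this relation is arbitrary. The seller observes every valuation, demand is for one unit, valuations are bounded, and parity is strict. We first show that two suitably constructed sensitive attributes, protected separately, confine the seller to any prescribed finite market segmentation. The attainable outcomes therefore fill the surplus triangle of Bergemann, Brooks and Morris, exactly when there are finitely many positive valuations and up to closure in general. With one attribute, we attain every point of the triangle whose welfare is at most $\mathbb E[V;V\ge R_0]$, where $V$ is the valuation and $R_0$ is the best single-price revenue per customer. At revenue $R_0$ this bound is exact whenever demand is differentiable at a monopoly price. Finally, with finitely many positive valuations, the supremum of customer surplus under one attribute is at least $1/6$ of the maximum in the triangle. No constant above $2/5$ is valid.

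## CCS CONCEPTS

• **Theory of computation → Computational pricing and auctions**; • **Applied computing** → *Economics*.

## KEYWORDS

personalized pricing, statistical parity, customer surplus, market segmentation

## 1 INTRODUCTION

A seller who knows each customer's valuation can take all gains from trade. One remedy is to ban personalized prices, which may exclude many customers. Another is to control what the seller learns. Bergemann, Brooks and Morris [2] show that the right information leads the seller to serve everyone while earning only the single-price revenue. That remedy is unavailable once the seller has the data.

Chen, Xu, Zhao and Zhou [3] study a third instrument. The seller keeps its data, but the price distributions of protected groups must be close. In their experiments this raises customer surplus and welfare. They also note that several sensitive features can be protected one by one or combined into a single group label. Two questions follow. How much can parity help or harm, and does the choice between these two forms matter?

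We study these questions for strict parity and a perfectly informed seller, with unit demand and bounded valuations. We fix the distribution of the valuation $V$ and vary its joint distribution with the sensitive attributes. The resulting outcomes are those an analyst cannot rule out from demand data. They also bound what a regulator could obtain by choosing the protected groups. Let $R_0$ denote the best single-price revenue. Our results are as follows.

- **Two attributes replace control of the data.** For every finite segmentation, we construct two attributes such that any price independent of each carries no information about the valuation beyond the segment (Theorem 1). Up to closure, parity thus attains the whole triangle of [2].
- **One attribute attains an explicit smaller triangle.** In every market, there are groups under which an optimal seller serves all customers with $V\ge R_0$ and earns only $R_0$. There are also groups under which an optimal seller earns $R_0$ and leaves customers nothing (Theorem 2).
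- **The threshold $R_0$ is exact.** Suppose demand is differentiable at a monopoly price. Then no single attribute that holds revenue to $R_0$ lets customers with $V<R_0$ buy (Theorem 3). A combined group label is a single attribute. Separate protection, although the weaker constraint, can therefore give customers more than any combined label.
- **One attribute secures a constant share.** With finitely many positive valuations, the supremum of customer surplus under one attribute is at least $1/6$ of the optimum of [2]. This ratio can be as small as $2/5+o(1)$ (Theorem 4). A ban has no positive guarantee.

### 1.1 Related Literature

*Fairness in personalized pricing.* Cohen, Elmachtoub and Lei [4] and Kallus and Zhou [7] study the effects of fairness constraints for given groups, and [3] constrains entire price distributions. The closest work is by Strack and Yang [15]. They solve the perfectly informed seller's problem under strict parity for two groups ordered by likelihood ratio. They also examine which outcomes non-discriminatory segmentations can induce for those groups. We keep the seller fully informed, place no order on the groups, and ask what can be attained as the groups vary.

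*Limits of price discrimination.* The analysis of [2] has been extended to privacy constraints [5], price intervals [9] and the fair division of surplus [1]. In these papers, outcomes are generated by choosing the seller's information. Here they are generated by the fairness constraint alone.

*Privacy and information design.* Signals independent of a protected variable are characterized in [6, 14]. Theorem 1 goes in the opposite direction: it starts from a signal and constructs protected variables that make it the most informative permitted one.

Several of our tools are borrowed. Transport duality is applied to parity in [15]. Equal-revenue distributions are central in [2, 11], and ironing comes from [10]. The construction in Theorem 1 combines secret sharing [12] with the device of writing a centered variable as a difference of identically distributed variables, used for example in [8].

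Section 2 sets up the model, Section 3 states the results, and Section 4 works out two examples.

## 2 MODEL

### 2.1 Problem Setup

A monopolist with zero cost faces a unit mass of customers, each of whom wants one unit. A *market* is a distribution $F$ of the valuation $V\in[0,1]$ with $\mathbb E V>0$. It is *finite* if its support $\mathcal V$ is a finite subset of $(0,1]$. Demand is $D(p)=\mathbb P(V\ge p)$. We write $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$.

Customers have sensitive attributes $A_1,\dots,A_q$, which take values in standard Borel spaces. The seller observes the valuation and the attributes, and may randomize. A *policy* is thus a random price $P\ge0$ jointly distributed with them. Its revenue, customer surplus and welfare are

$$R=\mathbb E[P;P\le V],\qquad S=\mathbb E[(V-P)^+],\qquad W=R+S.$$

Let $p_0$ maximize $pD(p)$, and define

$$R_0=p_0D(p_0),\qquad \overline W=\mathbb E V,\qquad W_0=\mathbb E[V;V\ge R_0].$$

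Since $R_0\le p_0$, we have $R_0\le W_0\le\overline W$.

### 2.2 Fairness Measure

**Definition 1.** A policy is *fair* if $P$ is independent of $A_i$ for each $i$. It is *optimal* if it maximizes revenue among fair policies.

This is the constraint of [3] with fairness degree $\delta=0$, under either total variation or earth mover's distance, imposed on each attribute separately. Protecting combinations of features corresponds to $q=1$.

Any function of a fair price is fair. Hence an optimal policy satisfies, for every $p'\ge0$,

$$P\cdot\mathbb P(V\ge P\mid P)\ \ge\ p'\,\mathbb P(V\ge p'\mid P)\quad\text{almost surely.}\tag{1}$$

### 2.3 Attainable Outcomes

**Definition 2.** For a given market, $\mathcal O_q$ is the set of pairs $(S,R)$ produced by some optimal policy under some joint distribution of $V$ and $q$ attributes.

For $w\ge R_0$, define the triangle

$$\mathcal T(w)=\{(S,R):\ S\ge0,\ R\ge R_0,\ S+R\le w\}.$$

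A constant price is fair, so $\mathcal O_1\subseteq\mathcal O_2\subseteq\dots\subseteq\mathcal T(\overline W)$. In particular, customer surplus never exceeds $S^*:=\overline W-R_0$.

We use one result from the literature. A *piece* is a finitely supported measure $\mu$ on $(0,\infty)$ such that $v\,\mu([v,\infty))$ is the same at every point $v$ of its support. We call this common value its *revenue*.

**Fact 1** ([2, Lemma 1]). *A finite market with monopoly price $p_0$ is a finite sum of pieces whose supports all contain $p_0$.*

The revenues of these pieces sum to $R_0$.

## 3 DUALITY AND THEORETICAL RESULTS

### 3.1 An Optimality Certificate for One Attribute

Let $P$ be fair for one attribute $A$. A *certificate* consists of a number $c\ge0$ and a random nondecreasing function $\varphi$, determined measurably by $A$, with $0\le\varphi(p)\le p$. It must satisfy two conditions.

- **(C1)** $\mathbb E[p-\varphi(p)]\le c$ for all $p$, with equality for almost every $p$ under the law of $P$.
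- **(C2)** Almost surely, either $P\le V$ and $\varphi(P)=\varphi(V)$, or else $P>V$, $\varphi(P)=P$ and $\varphi(V)=0$.

**Lemma 1.** *(a) A fair policy with a certificate is optimal.*

*(b) In a finite market, every outcome in $\mathcal O_1$ is produced by an attribute with finitely many values. For such an attribute, every optimal policy takes values in $\mathcal V$ and has a certificate, with $p$ ranging over $\mathcal V$.*

The number $c$ is the shadow price of making one more offer to every group. By (C1), no price below $c$ is used. All prices share this one number, which is what limits a single attribute.

### 3.2 Theoretical Results

Our first theorem shows that a second attribute removes this limit. It does not involve the demand model.

**Theorem 1.** *Let $X$ be a random element of a standard Borel space, and let $Z$ be a finitely valued variable jointly distributed with $X$. There are attributes $A,B$, jointly distributed with $(X,Z)$, such that:*

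1. *$Z$ is a function of $(A,B)$, is independent of $A$, and is independent of $B$.*
2. *Every random variable $P$ that is independent of $A$ and independent of $B$ is conditionally independent of $X$ given $Z$.*

*If $X$ takes finitely many values and its conditional probabilities given $Z$ are rational, then $A$ and $B$ can be finitely valued.*

With $X=V$, the fair seller has exactly the options of an unconstrained seller who observes only the segment $Z$. One may also let $X$ index arbitrary demand curves, as in [3].

**Corollary 1.** *Let $q\ge2$. In a finite market, $\mathcal O_q=\mathcal T(\overline W)$. In every market, the closure of $\mathcal O_q$ is $\mathcal T(\overline W)$.*

One attribute reproduces the triangle of a smaller market, in which valuations below $R_0$ are written off.

**Theorem 2.** *In every market, $\mathcal T(W_0)\subseteq\mathcal O_1$. If $V$ takes $l$ values, each of these outcomes is attained with at most $l+1$ groups.*

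Compared with the single price $p_0$, the vertex $(W_0-R_0,R_0)$ gives the seller the same revenue and gives customers an additional $\mathbb E[V;R_0\le V<p_0]$. As in [2], the seller is indifferent between this outcome and the single price. Remark 1 in the Appendix removes the indifference by adding an arbitrarily small group.

**Theorem 3.** *Suppose $D$ is differentiable at $p_0$. Then $(S,R_0)$ belongs to the closure of $\mathcal O_1$ if and only if*

$$0\le S\le W_0-R_0.$$

*Consequently, this closure equals $\mathcal T(\overline W)$ if and only if $\mathbb P(0<V<R_0)=0$.*

The quantity $W_0-R_0$ can be zero even when $S^*>0$. Allowing the seller more than $R_0$ restores a uniform guarantee. Let $S_1=\sup\{S:(S,R)\in\mathcal O_1\}$.

**Theorem 4.** *In every finite market, $S_1\ge S^*/6$. For every $\varepsilon>0$, there is a finite market with $S^*>0$ and $S_1\le(2/5+\varepsilon)S^*$.*

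Appendix A contains the proofs.

## 4 NUMERICAL EXAMPLES

### 4.1 Five Valuations

After rescaling, let $V$ be uniform on $\{1,\dots,5\}$. The best single price is 3, with revenue 1.8 and customer surplus 0.6. Consider the following groups.

| Group | Share | Valuations |
|---|---|---|
| 1 | 0.1 | all equal to 1 |
| 2 | 0.3 | two thirds equal to 2, one third equal to 1 |
| 3, 4, 5 | 0.2 each | all equal to the group number |

Nobody values the product above their group number. Under parity, an offer at price $1,\dots,5$ therefore earns on average at most $1,\ 1.8,\ 1.8,\ 1.6,\ 1$, respectively.

The seller attains 1.8 by offering price 2 to two thirds of each group and price 3 to the rest. In group 2, the lower price goes to the customers with valuation 2. Customer surplus is then 1, against $S^*=1.2$.

### 4.2 Linear Demand

Let $D(p)=1-p$ on $[0,1]$. Then $R_0=1/4$ and $W_0=15/32$.

| Regime | Revenue | Customer surplus | Welfare |
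|---|---|---|---|
| No constraint | 1/2 | 0 | 1/2 |
| Single price | 1/4 | 1/8 | 3/8 |
| One attribute, lowest welfare | 1/4 | 0 | 1/4 |
| One attribute, best at revenue $R_0$ | 1/4 | 7/32 | 15/32 |
| Two attributes, limit of best surplus | 1/4 | 1/4 | 1/2 |

In the fourth row, each group has a cap $a\ge1/4$ on its valuations, and $\mathbb P(A\ge a)=1/(4a)$. If $a\le1/2$, a share $4a^2$ of the group has valuation $a$ and the rest have valuations below $1/4$. If $a>1/2$, the whole group has valuation $1-1/(4a)$. Every group faces the price distribution $\mathbb P(P\le p)=4p^2$ on $[1/4,1/2]$.

## 5 CONCLUSION

Under strict parity, the composition of the protected groups can matter as much as the seller's information does in an unregulated market. Two separately protected attributes generate the whole surplus triangle, up to closure. One attribute generates the triangle up to welfare $W_0$, and this is exact at the single-price revenue when demand is differentiable at the monopoly price. The worst point of the triangle is attainable in every market, so the demand curve alone cannot certify that parity helps customers.

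Our attributes are constructed for the purpose and may have many values. We do not claim that existing demographic categories resemble them. Three questions remain open: the full shape of $\mathcal O_1$ above revenue $R_0$, the best constant in Theorem 4, and the attainable set with one attribute when $\delta>0$.

## A PROOFS

### A.1 Proof of Lemma 1

**(a)** Write $r(v,p)=p\mathbf 1\{p\le v\}$. For all $p$ and $v$,

$$r(v,p)\le p-\varphi(p)+\varphi(v).\tag{2}$$

If $p\le v$, this follows from monotonicity. Otherwise it holds because $p-\varphi(p)$ and $\varphi(v)$ are nonnegative. Condition (C2) says exactly that (2) is an equality at $(V,P)$.

Any fair price is independent of $\varphi$. By (2) and (C1), it earns at most $c+\mathbb E\varphi(V)$. The policy $P$ attains this bound.

**(b)** By (1), almost every price used by an optimal policy sells with positive probability. Rounding it up to $\mathcal V$ loses no buyer, so optimality forces $P\in\mathcal V$.

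To reduce the number of groups, define a vector $A'=(V_p)_p$ indexed by the prices in use. Set $V_P=V$, and draw each other coordinate $V_p$ independently from the law of $V$ given $A$ and $P=p$. Given $A$, the vector has the same product law whatever the value of $P$. Hence $P$ is independent of $(A,A')$.

Since $V=V_P$, the law of $V$ given $(A,A')$ depends only on $A'$. A policy based on $(V,A')$ that is independent of $A'$ is therefore also independent of $A$, and earns no more than $P$. Thus $P$ is optimal for the finitely valued attribute $A'$.

Now suppose $A$ is finitely valued. The seller solves a linear program. Its variables are a coupling of valuations and prices in each group, together with their common price marginal, which we may treat as a free variable. Duality and complementary slackness [13] give numbers $x_a(v),y_a(p)$ with

$$x_a(v)+y_a(p)\ge r(v,p),\qquad \mathbb E\,y_A(p)=0,$$

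and the inequality is almost surely tight at $(A,V,P)$. Define

$$\lambda_a(p)=y_a(p)-\min_{p'}y_a(p'),\qquad \varphi_a(v)=\max_p\{r(v,p)-\lambda_a(p)\}.$$

Then $c:=\mathbb E\lambda_A(p)\ge0$ does not depend on $p$. The function $\varphi=\varphi_A$ is nondecreasing, and it satisfies $0\le\varphi(v)\le v$ and $p-\varphi(p)\le\lambda_A(p)$. Tightness and (2) give

$$r(V,P)=\varphi(V)+\lambda_A(P)\ge\varphi(V)+P-\varphi(P)\ge r(V,P).$$

This proves (C2). It also shows that $P-\varphi(P)=\lambda_A(P)$, which gives (C1) because $P$ is independent of $A$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Let $Z$ take values in $\{1,\dots,k\}$, let $\mathbb T=\mathbb R/\mathbb Z$, and fix an irrational $\alpha$. For each $z$, choose a measurable map $Q_z$ that sends the uniform law on $\mathbb T$ to the law of $X$ given $Z=z$. Draw $A=(A^1,\dots,A^k)$ uniformly from $\mathbb T^k$, independently of $Z$, and set

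$$X=Q_Z(A^Z),\qquad B=A+\alpha e_Z,$$

where $e_z$ is the $z$th coordinate vector. The pair $(X,Z)$ has the required law. Given $Z$, both attributes are uniform, and $B-A$ determines $Z$. This proves part 1.

Let $P$ be independent of $A$ and independent of $B$. Fix $z$, an integer $j\ne0$ and a bounded measurable function $g$, and put $\chi(a)=e^{2\pi ija^z}$. Both $\mathbb E[g(P)\chi(A)]$ and $\mathbb E[g(P)\chi(B)]$ vanish. Moreover,

$$\chi(B)-\chi(A)=(e^{2\pi ij\alpha}-1)\,\mathbf 1\{Z=z\}\,\chi(A).$$

The first factor is nonzero, so

$$\mathbb E\big[g(P)\,\mathbf 1\{Z=z\}\,e^{2\pi ijA^z}\big]=0.$$

This holds for all $g$ and all $j\ne0$. Hence $A^Z$ is uniform given $(P,Z)$, which proves part 2.

In the rational case, let $m\ge2$ be a common denominator. Replace $\mathbb T$ by its subgroup of order $m$, take $\alpha=1/m$, and use $j=1,\dots,m-1$. ∎

**Corollary 1.** By Theorem 1, $\mathcal O_2$ contains the outcome of every finite segmentation in which each segment is charged a monopoly price. These outcomes form a convex set, because an independent coin can be added to the segment label. It suffices to attain or approach the three vertices.

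In a finite market we argue as in [2]. Revealing $V$ gives $(0,\overline W)$. Charging each piece of Fact 1 its lowest valuation gives $(S^*,R_0)$, and charging its highest valuation gives $(0,R_0)$.

In a general market, fix a small $\varepsilon>0$ and put customers with $V<\varepsilon$ in a separate segment. Round the other valuations down to $V'\in\{(1+\varepsilon^2)^{-j}:j\ge0\}$. Revealing $V'$ gives an outcome within $O(\varepsilon)$ of $(0,\overline W)$.

For the other vertices, split the measure of $V'$ into pieces by Fact 1. Their revenues sum to $R_0-O(\varepsilon)$. Below we remove at most a share $\varepsilon$ of each piece. The removed customers form one further segment and affect the outcome by $O(\varepsilon)$.

*The vertex $(S^*,R_0)$.* A piece of mass $m$ with lowest point $p$ has tail $mp/v$ at each support point $v$. Replace this tail by $m(p/v)^{1+\varepsilon}/(1+\varepsilon)$. The result is a submeasure, because $x\mapsto x^{1+\varepsilon}/(1+\varepsilon)$ is increasing and 1-Lipschitz on $[0,1]$ and vanishes at 0. An optimal price $w$ for the true valuations in this segment satisfies $w\ge p$ and

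$$w\big(p(1+\varepsilon^2)/w\big)^{1+\varepsilon}\ge p.$$

Thus $p\le w\le pe^{2\varepsilon}$. Summing over pieces gives an outcome within $O(\varepsilon)$ of $(S^*,R_0)$.

*The vertex $(0,R_0)$.* In a piece with revenue $\rho$ and highest point $s$, remove a share $\varepsilon$ of the mass at each point below $s$. Let $w$ be an optimal price for the true valuations, and let $v$ be the smallest support point with $(1+\varepsilon^2)v>w$. All buyers have $V\ge v$, so optimality gives $w\ge v$. The revenue at $w$ is at most

$$(1+\varepsilon^2)\,\rho\,(1-\varepsilon+\varepsilon v/s),$$

while price $s$ earns $\rho$. Hence $v\ge(1-\varepsilon)s$. The segment yields revenue $\rho(1+O(\varepsilon^2))$ and surplus $O(\varepsilon)$ per customer. ∎

### A.3 Proof of Theorem 2

For $c>0$ and $U$ uniform on $(0,1)$, define

$$A=c/U,\qquad \varphi(p)=p\,\mathbf 1\{p>A\}.\tag{3}$$

Then $\mathbb E[p-\varphi(p)]=\min(p,c)$. By Lemma 1(a), a price $P\ge c$ that is independent of $U$ is optimal if, almost surely,

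$$P\le V\le A,\qquad\text{or}\qquad V\le A<P,\qquad\text{or}\qquad V=P.\tag{4}$$

If only the first two cases occur, its revenue is $\mathbb E[P;P\le A]=c$.

Take $c=R_0$. The laws of $(U,P,V)$ that have these properties and satisfy $V\sim F$ are closed under mixing. It therefore suffices to construct the three vertices of $\mathcal T(W_0)$.

**The vertex $(W_0-R_0,R_0)$.** Let $H(u)=D(c/u)$ on $(0,1]$, with $H(0)=0$. This function is nondecreasing and right-continuous, and $H(u)\le u$ by the definition of $R_0$. Let $K$ be its least concave majorant. Then $K$ is continuous and nondecreasing, $K(u)\le u$, and $K(1)=H(1)=D(c)$.

Let $T\in(0,1]$ be independent of $U$, with $\mathbb P(T\ge u)$ equal to the left derivative of $K$ at $u$. This defines a distribution on $(0,1]$, since $H(D(p_0))=D(p_0)$ forces $K(u)=u$ on $[0,D(p_0)]$. The set $\{K>H\}$ is open, and $K$ is affine on each of its components. Hence $K(T)=H(T)$ almost surely. Set $P=c/T$.

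Let $Q(u)=\sup\{v:D(v)\ge u\}$, so that $Q(u)\ge v$ exactly when $u\le D(v)$. On $\{U\le T\}$, set $V=Q(K(U))$. Since

$$\mathbb P(U\le u,\ U\le T)=K(u),$$

the variable $K(U)$ on this event is distributed as Lebesgue measure on $(0,D(c))$. So $V$ on this event is distributed as the restriction of $F$ to $[c,1]$. On $\{U>T\}$, draw $V$ from $F$ conditioned on $[0,c)$. Then $V\sim F$.

We check (4). If $U>T$, then $V<c\le A<P$. If $U\le T$, then $K(U)\le K(T)=D(P)$, so $V\ge P$. If in this case also $V>A$, then $u':=c/V<U$ satisfies $K(u')\ge H(u')\ge K(U)$. This makes $K$ constant just to the left of $U$, which has probability zero on $\{U\le T\}$.

Thus only the first two cases of (4) occur, and the buyers are exactly the customers with $V\ge c$. Revenue is $R_0$ and welfare is $W_0$.

**The vertex $(0,R_0)$.** Let $M(v)=\max_{s\ge v}sD(s)$. It is nonincreasing and left-continuous, equals $c$ on $[0,p_0]$, and vanishes above 1. Take $P$ independent of $U$ with $\mathbb P(P\ge v)=M(v)/c$, and let $G$ be its law. The distribution of $P$ on $\{P\le A\}$ is $\beta(dp)=(c/p)\,G(dp)$.

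We claim that $\beta\le F$. If $G([a,b))>0$, then $M(a)$ is attained at some $s\in[a,b)$, and

$$c\,G([a,b))\le sD(s)-bD(b)\le s\,F([s,b))\le\int_{[a,b)}p\,F(dp).$$

Hence $c\,G(dp)\le p\,F(dp)$, as claimed. Next, for every $v>0$,

$$\beta([v,\infty))+\mathbb P(v\le A<P)=\frac{M(v)}c\min\{1,c/v\}\ge D(v).$$

So $F-\beta$ is stochastically dominated by the distribution of $A$ on $\{A<P\}$, which has the same mass. On that event, use a quantile coupling to choose $V\le A$ with distribution $F-\beta$. Elsewhere set $V=P$. Revenue is $R_0$ and surplus is zero.

**The vertex $(0,W_0)$.** Let $\kappa(p)=1+\theta(p/c-1)$. As $\theta$ runs from 0 to 1, the integral $\int_{[c,1]}\kappa\,dF$ runs from $D(c)\le1$ to $W_0/c\ge1$. Choose $\theta$ to make it 1, and let $P$ have law $\kappa\,dF$ on $[c,1]$, independently of $U$.

If $U\le1/\kappa(P)$, set $V=P$. Otherwise draw $V$ from $F$ conditioned on $[0,c)$. In the second case $A<c\,\kappa(P)\le P$, so (4) holds. We have $V\sim F$, and every customer with $V\ge c$ pays $V$.

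**The number of groups.** Suppose $V$ takes $l$ values. Replace $A$ by the largest of them that does not exceed $A$, or by 0 if there is none. Call this attribute $A'$. Our policies remain fair, and $V>A'$ exactly when $V>A$. Inequality (2) with $\varphi(p)=p\mathbf 1\{p>A'\}$ bounds fair revenue by $c+\mathbb E[V;V>A]$, which our policies attain. ∎

**Remark 1.** In the first construction, enlarge the population by a group of any positive size whose valuations have the law of $P$. The seller can simultaneously earn $R_0$ per original customer and extract all surplus from the new group. Every optimal policy must therefore do both. Full extraction forces the common price distribution to be the law of $P$. Since $V\le A$, earning $R_0$ then forces a sale whenever the price is at most $A$. The original buyers thus have mass $D(R_0)$ and pay at least $R_0$ each, so they are exactly the customers with $V\ge R_0$.

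### A.4 Proof of Theorem 3

Theorem 2 gives sufficiency. For necessity, take any attribute $A$ and an optimal policy $P$ with revenue $R$. For $\eta>0$, put

$$y=\mathbb P(V\ge p_0\mid A),\qquad y_\eta=\mathbb P(V\ge p_0+\eta\mid A).$$

Consider the policy that charges $p_0+\eta$ with probability

$$\tfrac12\big(1+(1-y)\mathbf 1\{V\ge p_0+\eta\}-y_\eta\mathbf 1\{V<p_0\}\big)$$

and charges $p_0$ otherwise. This probability lies in $[0,1]$ and averages to $1/2$ in every group, so the policy is fair. Computing its revenue gives

$$R\ge\tfrac12\big(R_0+(p_0+\eta)D(p_0+\eta)\big)+\tfrac\eta2\,\mathbb E[(1-y)y_\eta].$$

Since $\mathbb E[y-y_\eta]=D(p_0)-D(p_0+\eta)$, it follows that

$$\mathbb E[y(1-y)]\le\frac{2(R-R_0)}\eta+\frac{R_0-(p_0+\eta)D(p_0+\eta)}\eta+D(p_0)-D(p_0+\eta).\tag{5}$$

By (1), $P\ge p_0\,\mathbb P(V\ge p_0\mid P)$. Fairness gives $\mathbb E[y\mid P]=D(p_0)$. Therefore

$$R_0-P\le p_0\,\mathbb E\big[y-\mathbf 1\{V\ge p_0\}\mid P\big].$$

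Jensen's inequality and $p_0\le1$ yield $\mathbb E[((R_0-P)^+)^2]\le\mathbb E[y(1-y)]$. Hence, for every $\tau>0$,

$$W\le W_0+\mathbb P(R_0-\tau<V<R_0)+\tau^{-2}\,\mathbb E[y(1-y)].\tag{6}$$

Now take a sequence of outcomes in $\mathcal O_1$ with $R\to R_0$. The function $pD(p)$ has derivative zero at $p_0$. Passing to the limit in (5) and then letting $\eta\to0$ shows that $\mathbb E[y(1-y)]\to0$. Passing to the limit in (6) and then letting $\tau\to0$ gives $\limsup W\le W_0$.

The last assertion follows from this and Theorem 2, since $W_0=\overline W$ exactly when $\mathbb P(0<V<R_0)=0$. ∎

### A.5 Proof of Theorem 4: the Guarantee

**Step 1: a common construction.** Fix $c>0$. Split the customers into a *reserve*, with valuations at most $c$, and finitely many *blocks*. Block $i$ has mass $m_i$ and a price $p_i\ge c$ equal to its lowest valuation. Choose numbers $\kappa_i\ge1$ with

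$$\sum_i\kappa_im_i=1.\tag{7}$$

Let the attribute contain a uniform variable $U$. Independently of the attribute, select block $i$ with probability $\kappa_im_i$ and set $P=p_i$. If $U\le1/\kappa_i$, the customer is taken from block $i$. Otherwise the customer is drawn from the reserve. This uses each block and the reserve in their correct masses, and $P$ is fair.

A block with a single valuation is *trivial*. Its customers have $V=P$, so they satisfy (C2) for any $\varphi$.

**Step 2: splitting the surplus.** Fix $\gamma>S_1$, and let $c=\sup\{x:x\,\mathbb P(V<x)\le2\gamma\}$. Then

$$c\,\mathbb P(V<c)\le2\gamma\le c\,\mathbb P(V\le c).$$

If $c\ge R_0$, then $\overline W-W_0\le2\gamma$, and Theorem 2 gives $S^*\le3\gamma$. So assume $c<R_0$.

Form a reserve of mass $2\gamma/c$ from all customers with $V<c$ and a share of those with $V=c$. Their total valuation is at most $2\gamma$. Removing the lowest support points of a piece leaves a piece with the same revenue. Apply this to Fact 1, first splitting each piece proportionally to handle the atom at $c$. The customers outside the reserve then form pieces that contain $p_0$ and whose revenues sum to $R_0$.

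Call a piece with lowest point $p$ and highest point $s$ *wide* if $p\le s/2$, and *narrow* otherwise. Let $\Sigma_w$ and $\Sigma_n$ be the total surplus of the wide and narrow pieces when each is charged its lowest valuation. Then

$$S^*\le2\gamma+\Sigma_w+\Sigma_n.\tag{8}$$

**Step 3: $\Sigma_w<\gamma$.** Suppose not. Take the same share of every wide piece, chosen so that the total surplus is $\gamma$, and use these shares as blocks. Put all other customers outside the reserve in trivial blocks.

Set $\kappa_i=p_i/c$ for the wide blocks, and allow $\kappa_i\in[1,p_i/c]$ for the trivial ones. A wide block of mass $m$ has mass $mp/s$ at $s$, so its surplus is at least $mp(1-p/s)\ge mp/2$. The smallest possible value of $\sum\kappa_im_i$ is therefore at most $2\gamma/c+(1-2\gamma/c)=1$. The largest is $\sum p_im_i/c\ge R_0/c>1$. So (7) can be met.

Use the attribute and function in (3). When a wide block is selected and $U\le c/p_i$, let $V$ be the largest support point of the block that does not exceed $A$. Since $\mathbb P(A\ge v\mid A\ge p_i)=p_i/v$, this reproduces the block's distribution, and $P\le V\le A$. Reserve customers satisfy $V\le c\le A<c\kappa_i\le P$.

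Thus (4) holds. We have an optimal policy with surplus $\gamma>S_1$, a contradiction.

**Step 4: $\Sigma_n\le3S_1$.** Rescale so that $p_0=1$. Every narrow piece is then supported in $(1/2,2)$, and its lowest point is at most 1. Define

$$\Psi(v)=\begin{cases}e^{2(1-v)},&1/2\le v\le1,\\ 1/(2v-1),&v\ge1.\end{cases}$$

In a narrow piece of revenue $\rho$, replace the tail $\rho/v$ at each support point by $\rho\Psi(v)/2$. This defines a submeasure, because $0\le-\Psi'(v)/2\le v^{-2}$ and both tails vanish at infinity. It keeps at least a third of the surplus, because $v\Psi(v)/2\ge1/3$ on $[1/2,2]$. Use these submeasures as blocks.

Discard the previous reserve. Since $x\mapsto\mathbb E[\min(V,\frac12);V\ge x]$ is nonincreasing and left-continuous, there is a new constant $c\in(0,1/2]$ with

$$\mathbb E[\min(V,\tfrac12);V>c]\le c\le\mathbb E[\min(V,\tfrac12);V\ge c].$$

The new reserve consists of all customers with $V<c$ and a share of those with $V=c$. Everyone not yet assigned goes into a trivial block. With $\kappa_i=\min(p_i,1/2)/c$, the share can be chosen so that (7) holds.

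The attribute has three independent components:

- the uniform variable $U$;
- a Poisson process of rate 2 on $(1/2,1]$;
- a variable $Y\ge1$ with $\mathbb P(Y\ge v)=1/(2v-1)$.

If $U>2c$, define $\varphi$ as in (3). If $U\le2c$ and $p\le Y$, let $\varphi(p)$ be the last Poisson point strictly before $p$, or 0 if there is none. If $U\le2c$ and $p>Y$, let $\varphi(p)=p$.

We verify (C1). For $p\le1/2$, we have $\mathbb E[p-\varphi(p)]=\min(p,c)$ as before. For $p>1/2$, only the event $\{U\le2c\}$ contributes. Given this event, the mean of $p-\varphi(p)$ for $p\le1$ is

$$\int_0^{p-1/2}2xe^{-2x}\,dx+p\,e^{-2(p-1/2)}=\frac12,$$

and for $p>1$ it is $(p-\frac12)/(2p-1)=\frac12$. So the unconditional mean is $c$ for every $p\ge c$.

We now assign valuations so that (C2) holds. Suppose a nontrivial block with price $p\in(1/2,1]$ is selected and $U\le2c$. Let $N$ be the first Poisson point at or after $p$, or $Y$ if there is none. Then $\mathbb P(N\ge v)=\Psi(v)/\Psi(p)$ for $v\ge p$, and $\varphi$ is constant on $[p,N]$. Let $V$ be the largest support point of the block that does not exceed $N$. This reproduces the block's distribution and gives $\varphi(V)=\varphi(P)$.

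A reserve customer appears only when $c/U<\min(P,1/2)$. In that case $V\le c<P$, $\varphi(P)=P$ and $\varphi(V)=0$.

By Lemma 1(a), the policy is optimal, so $S_1\ge\Sigma_n/3$. Together with (8) and Step 3, this gives $S^*\le3\gamma+3S_1$. Letting $\gamma\downarrow S_1$ completes the proof. ∎

### A.6 Proof of Theorem 4: the Upper Bound

Let $k$ be a large integer, and set

$$n=k^2,\qquad d_j=k^{-j},\qquad u_j=1-d_j\ \ (1\le j\le n),\qquad b=k^{-n-1},\qquad a=b/k.$$

Place mass $1/a$ at $a$, mass $2/b$ at $b$, and mass $2/n$ at each $u_j$. Place enough mass at 1 to make 1 the monopoly price. We leave the masses unnormalized, which does not affect ratios. As $k\to\infty$, we have $S^*=5-o(1)$, and the mass below 1 is $(1+o(1))/a$. We show that $S\le2+o(1)$ for every outcome in $\mathcal O_1$.

Take a certificate $(c,\varphi)$ from Lemma 1(b). All prices in use are at least $c$. If $P=p<v\le V$, then (C2) gives $\varphi(v)\le p$. By independence and Markov's inequality,

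$$\mathbb P(V\ge v\mid P=p)\le\mathbb P(\varphi(v)\le p)\le\frac c{v-p}.\tag{9}$$

If $c>b$, customers with valuation $a$ or $b$ do not buy, so $S\le W-R_0\le2$. Assume from now on that $c\le b$.

Let $g(p)$ be the mass offered price $p$. For $p<1$, inequality (9) shows that at most a share $b/d_n=1/k$ of this mass has valuation 1. Hence

$$\sum_{p<1}g(p)\le(1+o(1))/a.\tag{10}$$

*Surplus at the prices $u_j$.* Buyers with valuation below 1 contribute at most $2d_1=o(1)$. Let $\sigma_j$ be the surplus of buyers with valuation 1 who pay $u_j$, and let $t_j=\mathbb P(\varphi(1)\le u_j)$. By (9), $\sigma_j\le g(u_j)d_jt_j$. Also,

$$\sum_jd_jt_j=\mathbb E\sum_{j:\,d_j\le1-\varphi(1)}d_j\le2\,\mathbb E[1-\varphi(1)]\le2b.$$

Raising price $u_j$ to the next valuation gains at least $\sigma_j/2$ and loses at most $2/n$. So (1) gives $\sigma_j\le4/n$. Taking the geometric mean of the two bounds on $\sigma_j$, and using the Cauchy–Schwarz inequality and (10), we obtain

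$$\sum_j\sigma_j\le\frac2{\sqrt n}\Big(\sum_jg(u_j)\Big)^{1/2}\Big(\sum_jd_jt_j\Big)^{1/2}=O\Big(\sqrt{\frac b{an}}\Big)=O(k^{-1/2}).$$

*Surplus at the prices $a$ and $b$.* If $c>a$, price $a$ is not used. Raising price $b$ to $u_1$ loses revenue at most 2 from the customers with valuation $b$. By (1), the customers with $V\ge u_1$ who pay $b$ have mass at most $2/(u_1-b)$. Their surplus is therefore at most $2+o(1)$.

If $c\le a$, apply (9) with $v=b$ and with $v=u_1$. The surplus per offer at either price is at most $c+c/(u_1-b)\le(2+o(1))a$. By (10), the total is again at most $2+o(1)$.

Price 1 leaves no surplus. All these estimates are uniform over outcomes, so $S_1/S^*\le2/5+o(1)$. ∎
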